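# Sharp Hölder Exponents for Steiner Trees and Sums of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full Steiner tree is a regular solution of a problem of minimizing a sum of Euclidean norms (MSN), so its Steiner points depend smoothly on its terminals. We ask how uniform this dependence is among the full Steiner trees of one topology and bounded length, and we find the exact Hölder exponent for every topology and dimension. In the plane, it is 1. In dimension three or more, it is $2^\nu/(2^{\nu+1}-1)$, where $\nu$ is the largest number of disjoint edges between Steiner points that meet one path of the tree. For four terminals in space, the exponent $2/3$ is sharp even among globally shortest trees. We also prove an upper Hölder estimate of the same form for the solution set of every full-rank MSN problem. For location problems with $N$ facilities, its exponent is $2^N/(2^{N+1}-1)$, and this cannot be improved in general.

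**Key Words.** Sum of norms, Steiner trees, Hölder continuity, multifacility location.

## 1. Introduction

Given vectors $a_i\in\Re^d$ and $n\times d$ matrices $A_i$, the MSN problem is

$$\min_{x\in\Re^n}\ \sum_{i=1}^m\|a_i-A_i^Tx\|. \tag{1}$$

Its standard instances are Euclidean facility location and the shortest tree with a prescribed topology; see Refs. 1–2.

Zhou, Toh, and Sun (Ref. 1) obtained quadratic convergence for (1) under two conditions at the solution: the Hessian of the nonzero terms is positive definite, and the matrices of the zero terms jointly have full column rank. They showed that both hold for every single-facility problem with distinct, noncollinear points. Both hold also at every full Steiner tree, whose Steiner points are therefore locally smooth functions of the terminals. This regularity is pointwise, however, and the constants that it provides depend on the edge lengths. We ask what survives uniformly: if the terminals of a full Steiner tree move by $\delta$, how far can its Steiner points move?

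General perturbation theory gives a local Lipschitz estimate at a regular solution, and the exponent $1/2$ under quadratic growth (Ref. 3). Lipschitz selections for one facility in a normed space are studied in Ref. 4. For Steiner trees, uniqueness for a given topology goes back to Ref. 5. Ref. 6 treats the updating of a planar tree after its terminals move, Ref. 7 the persistence of the optimal topology, and Ref. 8 the effect of errors in the angles on the length. To our knowledge, the uniform modulus of continuity has not been determined.

In this paper, we determine its exponent. The answer involves the numbers

$$\alpha_k=\frac{2^k}{2^{k+1}-1}=1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots,\qquad k=0,1,2,3,\dots$$

Among full Steiner trees of bounded length with topology $T$, the exponent is $1$ in the plane and $\alpha_{\nu(T)}$ in every higher dimension, where $\nu(T)$ is a matching number defined in Section 2. The exponents come from repeated squaring, a mechanism known from error bounds for convex quadratic and semidefinite systems (Refs. 9–10). Our upper bound follows a flow of power through the tree, an idea borrowed from Tellegen's theorem for electrical networks.

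Section 2 sets up the comparison of two trees. Section 3 proves the upper bounds. Section 4 constructs trees that attain them and states the main theorem. Section 5 treats the general problem (1), and Section 6 gives conclusions.

We write $A=[A_1,\dots,A_m]$ and $a=[a_1;\dots;a_m]$. For $\|y\|\le1$, we use the seminorm

$$|\xi|_y=(\|\xi\|^2-(y^T\xi)^2)^{1/2}\le\|\xi\|.$$

The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections 2–4, they depend only on the topology.

## 2. Reformulation

Let

$$Y=\{[y_1;\dots;y_m]:\ Ay=0,\ \|y_i\|\le1\text{ for all }i\}.$$

By the optimality system in Ref. 1, $x$ solves (1) if and only if some $y\in Y$ satisfies

$$r_i=\|r_i\|\,y_i\quad\text{for all }i,\qquad\text{where } r_i=a_i-A_i^Tx. \tag{2}$$

We then call $(x,y)$ an optimal pair for $a$.

A *full topology* is a finite tree $T$ with at least three leaves, called terminals, whose other vertices, called Steiner points, have degree 3. An edge is *inner* if it joins two Steiner points. Let $\nu(T)$ be the largest number of pairwise disjoint inner edges for which some path of $T$ contains an end of each.

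A *realization* of $T$ consists of points $X_v\in\Re^d$, unit vectors $y_{uv}=-y_{vu}$, and lengths $\ell_{uv}=\ell_{vu}\ge0$ such that

$$X_v-X_u=\ell_{uv}y_{uv}\ \text{ on each edge},\qquad \sum_{v\sim u}y_{uv}=0\ \text{ at each Steiner point }u. \tag{3}$$

Thus the three directions at a Steiner point meet at $120^\circ$. By (2), a realization has the least length among all placements of $T$ with the same terminals. It is a *full Steiner tree* if all its lengths are positive. Edges are allowed to cross.

**Lemma 2.1.** Fix a realization of $T$. If $y_1,y_2$ are two of the directions at a Steiner point, then

$$\|\xi\|\le\sqrt2\,(|\xi|_{y_1}+|\xi|_{y_2}),\qquad \xi\in\Re^d. \tag{4}$$

Moreover, there is $C_0=C_0(T)$ such that all vectors $h_v\in\Re^d$ indexed by the vertices satisfy

$$\max_v\|h_v\|\le C_0\Big(\max_{v\text{ terminal}}\|h_v\|+\max_{uv}|h_v-h_u|_{y_{uv}}\Big). \tag{5}$$

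**Proof.** The largest eigenvalue of $y_1y_1^T+y_2y_2^T$ is $3/2$, which gives (4). Root $T$ at a terminal. Each Steiner point $v$ has two children $w$, and $|h_v|_{y_{vw}}\le\|h_w\|+|h_w-h_v|_{y_{vw}}$ for both. Now (5) follows from (4) by induction from the leaves. □

At a full Steiner tree, no term of (1) vanishes and the Hessian form is $\sum|h_v-h_u|_{y_{uv}}^2/\ell_{uv}$, with $h=0$ at the terminals. By (5), it is positive definite, so the two conditions of Ref. 1 hold.

Now let $X$ and $X'$ be two realizations of $T$. Put $h_v=X'_v-X_v$ and

$$\delta=\max_{v\text{ terminal}}\|h_v\|,\qquad D=\max_{v\text{ Steiner}}\|h_v\|.$$

For each edge, define

$$z_{uv}=y'_{uv}-y_{uv},\qquad \rho_{uv}=\ell_{uv}+\ell'_{uv},\qquad g_{uv}=\tfrac12\rho_{uv}\|z_{uv}\|^2,\qquad P_{uv}=-z_{uv}^Th_u.$$

One may think of $P_{uv}$ as the power sent from $u$ into the edge $uv$, and of $g_{uv}$ as the power lost there.

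**Lemma 2.2.** On each edge,

$$\|h_v-h_u\|\le\rho_{uv},\qquad |h_v-h_u|_{y_{uv}}\le\rho_{uv}\|z_{uv}\|, \tag{6}$$

$$P_{uv}+P_{vu}=g_{uv},\qquad |P_{uv}|\le\|z_{uv}\|\,\|h_u\|. \tag{7}$$

At each Steiner point $u$, we have $\sum_{v\sim u}P_{uv}=0$.

**Proof.** Drop the subscript $uv$. We have $h_v-h_u=\ell'y'-\ell y$. Its norm is at most $\rho$, and its seminorm is $\ell'|y'|_y=\ell'|z|_y$. This gives (6). Also,

$$P_{uv}+P_{vu}=z^T(h_v-h_u)=\rho\,(1-y^Ty')=g.$$

The remaining claims follow from the Cauchy–Schwarz inequality and (3). □

## 3. Hölder Continuity

In the plane, a full Steiner tree uses only three directions up to sign (Ref. 5). This rigidity gives a Lipschitz bound, even for trees with different cyclic orders at their Steiner points.

**Proposition 3.1.** Any two realizations of $T$ in $\Re^2$ satisfy $D\le C\delta$.

**Proof.** Identify $\Re^2$ with the complex plane, and put $\zeta_{uv}=y'_{uv}/y_{uv}=\zeta_{vu}$. Then $\|z_{uv}\|=|\zeta_{uv}-1|$. At a Steiner point, the three ratios are equal if the two cyclic orders agree. Otherwise, they are the three cube roots of one number. Hence all the $\zeta_{uv}$ have the same cube. Let $\zeta$ be a cube root of it with $|\arg\zeta|\le\pi/3$.

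Call an edge *good* if $\zeta_{uv}=\zeta$, and *bad* otherwise. Good edges have $\|z_{uv}\|=\kappa:=|\zeta-1|$, and bad edges have $\|z_{uv}\|\ge1$.

Sum (7) over all edges. The Steiner points contribute zero, so $\sum g_{uv}\le C\delta$. Therefore $\rho_{uv}\le C\delta$ on every bad edge. A Steiner point that lies on a bad edge lies on at least two. Hence each end $u$ of a bad edge is joined to a terminal by a path of bad edges, and (6) gives $\|h_u\|\le C\delta$.

Next, sum (7) over the good edges only. A Steiner point with three good edges contributes zero, and every other vertex $u$ has $\|h_u\|\le C\delta$. Thus

$$\tfrac12\kappa^2\sum_{uv\text{ good}}\rho_{uv}\le C\kappa\delta.$$

It follows that $\rho_{uv}\|z_{uv}\|\le C\delta$ on every edge, good or bad. Apply (5) and (6). □

**Proposition 3.2.** In any dimension, two realizations of $T$ of length at most 1 with $\delta\le1$ satisfy $D\le C\delta^{\alpha_{\nu(T)}}$.

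**Proof.** We may assume that $D>2C_0\delta$.

*Step 1. A path that carries power.* By (5) and (6), some edge has $\rho\|z\|\ge cD$. Since $\rho\le2$, this edge has $g\ge cD^2$. Orient it as $uw$ so that $P_{uw}\ge g_{uw}/2$. Then (7) gives

$$\|h_u\|\ge\rho_{uw}\|z_{uw}\|/4\ge cD.$$

We walk backward from this edge. Suppose that we are at a Steiner point $v$ and that the edge just considered has $P_{vw}>0$. Choose the neighbor $v^-$ for which $P_{vv^-}$ is least. The three powers at $v$ sum to zero. Hence $P_{vv^-}<0$, so that $v^-\ne w$, and all three have absolute value at most $2|P_{vv^-}|$. By (7),

$$P_{v^-v}=g_{v^-v}+|P_{vv^-}|>0,$$

and we can continue from $v^-$. The walk ends at a terminal.

We obtain a path $v_0,\dots,v_s,v_{s+1}$, where $v_0$ is a terminal and $v_sv_{s+1}$ is the edge first chosen. Put $P_j=P_{v_{j-1}v_j}$. For $1\le j\le s$,

$$g_{v_{j-1}v_j}\le P_j,\qquad |P_{v_jw}|\le2P_j\quad\text{for all }w\sim v_j. \tag{8}$$

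In particular, $P_j\ge P_{j+1}/2$, so $P_j\ge cD^2$ for $1\le j\le s+1$. Define

$$H_j=\max(\delta,\|h_{v_j}\|),\qquad\theta_j=H_j/D^2,\qquad 0\le j\le s.$$

Since $P_{j+1}\le2H_j$, we have

$$\theta_0=\delta/D^2,\qquad\theta_j\ge c,\qquad\theta_s\ge c/D. \tag{9}$$

*Step 2. Growth at one vertex.* We claim that, for each $1\le j\le s$, one of the following holds:

(a) $\theta_j\le C\theta_{j-1}$.

(b) $\theta_j\le C\theta_{j-1}^2$, and $v_j$ has a Steiner neighbor $w_j\ne v_{j-1}$ such that, if $j<s$ and $w_j=v_{j+1}$, then also $\theta_{j+1}\le C\theta_{j-1}^2$.

Write $u=v_{j-1}$, $v=v_j$, $H=H_{j-1}$, and $\kappa=\|z_{uv}\|\le2$. We have $cD^2\le P_j\le\kappa H$. Together with (8), this gives

$$\rho_{uv}\le2H/\kappa,\qquad H/\kappa\le C\theta_{j-1}^2D^2. \tag{10}$$

The three vectors $z_{vw}$ at $v$ sum to zero, so some neighbor $w\ne u$ has $\|z_{vw}\|\ge\kappa/2$.

Suppose that $w$ is a terminal. By (7) and (8),

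$$g_{vw}\le2\kappa H+\delta\|z_{vw}\|\le5H\|z_{vw}\|.$$

Hence $\rho_{vw}\|z_{vw}\|\le10H$. By (6) and (10),

$$|h_v|_{y_{uv}}\le3H,\qquad|h_v|_{y_{vw}}\le11H.$$

Now (4) gives $\|h_v\|\le20H$, which proves (a).

Suppose that $w$ is a Steiner point, and put $w_j=w$. By (6) and (10), $H_j\le H+2H/\kappa\le4H/\kappa$. If $j<s$ and $w=v_{j+1}$, then (8) gives $g_{vw}\le P_{j+1}\le2\kappa H$. Thus $\rho_{vw}\le16H/\kappa$ and $H_{j+1}\le20H/\kappa$. By (10), this proves (b).

*Step 3. Counting the squarings.* Scan the path from $j=1$ to $j=s$. In case (a), pass to $j+1$. In case (b), mark the edge $v_jw_j$; then pass to $j+2$ if $w_j=v_{j+1}$, and to $j+1$ otherwise.

The marked edges are inner and meet the path. They are pairwise disjoint, because two vertices of a path in a tree have no common neighbor off the path. So at most $\nu=\nu(T)$ edges are marked. Using (9), we obtain

$$c/D\le\theta_s\le C\theta_0^{2^\nu}=C(\delta/D^2)^{2^\nu}.$$

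That is, $D^{2^{\nu+1}-1}\le C\delta^{2^\nu}$. □

## 4. Sharpness

We now show that, in $\Re^3$, each edge of an optimal matching can be made to produce one squaring.

**Lemma 4.1.** If $\nu=\nu(T)\ge1$, then there are a path $v_1,\dots,v_s$ of Steiner points and $\nu$ disjoint inner edges that all meet the path and together cover it.

**Proof.** Take a path and edges as in the definition of $\nu(T)$, and remove any terminals from the path. Let $v_j$ be its first uncovered vertex. If $j=s$, delete $v_j$. Otherwise, $v_{j+1}$ is covered, by maximality. Replace the edge that covers it by $v_jv_{j+1}$. Now $v_1,\dots,v_{j+1}$ are covered, and we repeat. □

Write $(o,p)$ for the ray with origin $o$ and unit direction $p$. Two rays $(o,p)$ and $(o',p')$ are *$(L,\eta)$-close* if

$$\|o-o'\|\le L\eta,\qquad\|p-p'\|\le\eta.$$

If $p,\mu,q$ are unit vectors with

$$p^T\mu=q^T\mu=1/2, \tag{11}$$

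then $e_1=p-\mu$ and $e_2=\mu-q$ are unit vectors. The triples $(-p,\mu,e_1)$ and $(-\mu,q,e_2)$ sum to zero, so they can serve as the directions at two adjacent Steiner points.

**Lemma 4.2.** There are absolute constants $\bar\eta>0$ and $\Gamma\ge1$ with the following property. Let $(o,p)$ and $(o',p')$ be $(L,\eta)$-close rays in $\Re^3$, with $0<\eta\le\bar\eta$, and let $\{i,j\}=\{1,2\}$. Then there are points $b,b'$ on the two rays, within distance $L$ of their origins, and triples $(p,\mu,q)$, $(p',\mu',q')$ satisfying (11), such that:

(i) the rays $(b,q)$ and $(b',q')$ meet within distance $2L$ of $b$ and $b'$;

(ii) $b=b'+\lambda e_i'$ for some $\lambda\in[0,4L\eta]$;

(iii) the rays $(b+\lambda e_j,e_j)$ and $(b',e_j')$ are $(L\eta,\Gamma\sqrt\eta)$-close.

Moreover, $p-q$, $p'-q'$, $\mu-\mu'$, $e_1-e_1'$, and $e_2-e_2'$ are all $O(\sqrt\eta)$.

**Proof.** By scaling, take $L=1$. Put $\varphi=\sqrt\eta$. All implied constants are absolute. For unit vectors with $0<\|p-q\|\le1$, a unit vector satisfying (11) is

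$$\mu(p,q)=\frac{p+q}{\|p+q\|^2}+\big(1-\|p+q\|^{-2}\big)^{1/2}\,\frac{p\times q}{\|p\times q\|}. \tag{12}$$

Let $b=o+6\eta p$. Its distance from the line $o'+\Re p'$ is at most $\eta+6\eta^2\le2\eta$. Choose a unit vector $q'$ with $\|q'-p'\|=\varphi$, and put $\mu'=\mu(p',q')$. Then

$$e_1'+e_2'=p'-q'=O(\varphi). \tag{13}$$

So the component of $e_i'$ orthogonal to $p'$ has length $\sqrt3/2+O(\varphi)\ge1/2$. Rotate $q'$, and with it $\mu'$, about the axis $p'$ until this component points from the line toward $b$. No rotation is needed if $b$ is on the line. Then $b=b'+\lambda e_i'$, with $b'$ on the line and $0\le\lambda\le4\eta$. Moreover,

$$p'^T(b'-o')\ge6\eta\,p^Tp'-5\eta>0,\qquad\|b'-o'\|\le11\eta.$$

Hence $b'$ lies on the ray, and (ii) holds.

Let $q$ be the unit vector from $b$ toward $b'+q'$. Then (i) holds and $q-q'=O(\eta)$. Therefore

$$p\times q=p'\times q'+O(\eta),\qquad\|p'\times q'\|\ge\varphi/2.$$

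The normalized cross products thus differ by $O(\eta/\varphi)=O(\varphi)$. With $\mu=\mu(p,q)$, formula (12) gives $\mu-\mu'=O(\varphi)$. Hence $e_1-e_1'$ and $e_2-e_2'$ are $O(\varphi)$. Finally, by (13),

$$b+\lambda e_j-b'=\lambda(e_i'+e_j)=O(\eta\varphi),$$

which proves (iii). □

**Proposition 4.1.** Let $\nu=\nu(T)\ge1$. For all small $t>0$, there are two full Steiner trees in $\Re^3$ with topology $T$ and length at most $C$ such that

$$D\ge t/2,\qquad\delta\le Ct^{1/\alpha_\nu}.$$

**Proof.** Let $E_1,\dots,E_\nu$ be the edges of Lemma 4.1, in their order along the path. Write $E_l=vw$, where $v$ is the first vertex of the path in $E_l$.

Four other edges are adjacent to $E_l$. One of them, at $v$, is its *entry* edge, one is its *exit* edge, and two are *side* edges. For $l<\nu$, the exit edge of $E_l$ is the edge of the path leading to $E_{l+1}$, and it is the entry edge of $E_{l+1}$. The first entry edge and the last exit edge are chosen among the remaining edges.

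The rest of $T$ consists of subtrees hanging from the side edges, the first entry edge, and the last exit edge. We collapse each such subtree to a point by giving its edges length zero. Its directions can be chosen successively so that (3) holds.

We build two realizations together. Choose unit vectors $p,p'$ with $\|p-p'\|=t$. The first entry edge starts at $0$, with direction $p$ in $X$ and $p'$ in $X'$. The rays $(p,p)$ and $(p',p')$ are $(L_0,\eta_0)$-close, with $L_0=1$ and $\eta_0=t$.

Suppose that the entry edge of $E_l=vw$ runs along two $(L_{l-1},\eta_{l-1})$-close rays. Apply Lemma 4.2. In $X$, place both $v$ and $w$ at $b$ and put $y_{vw}=\mu$. Give the third edge at $v$ the direction $e_1$. Give the other two edges at $w$ the directions $q$ and $e_2$, with $q$ assigned to a side edge. Do the same in $X'$ with the primed objects. The index $j$ in the lemma is chosen so that the exit edge receives $e_j$.

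By (i), the side edge with direction $q$ can end at the same point in both realizations. By (ii), the side edge with direction $e_i$ can end at $b$ in both. By (iii), the exit edge runs along two $(L_l,\eta_l)$-close rays, where

$$L_l=L_{l-1}\eta_{l-1},\qquad\eta_l=\Gamma\sqrt{\eta_{l-1}}\le\Gamma^2t^{2^{-l}}.$$

For small $t$, all $\eta_l\le\bar\eta$, so the construction can be completed. End the last exit edge at the origins of the last two rays.

Only the terminals beyond this edge differ in the two realizations. Hence

$$\delta\le L_\nu\eta_\nu=\eta_0\eta_1\cdots\eta_\nu\le Ct^{2-2^{-\nu}}=Ct^{1/\alpha_\nu}.$$

The two positions of $v_1$ are $\tau p$ and $\tau'p'$ with $\tau,\tau'\ge1$. Thus

$$D^2\ge(\tau-\tau')^2+\tau\tau't^2\ge t^2.$$

Both total lengths are bounded. Finally, add a sufficiently small positive amount to every edge length, keeping $v_1$ and all directions fixed. This gives full Steiner trees with the stated bounds. □

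Propositions 3.1, 3.2, and 4.1 together give our main result.

**Theorem 4.1.** Let $T$ be a full topology. Put $\alpha=1$ if $d=2$, and $\alpha=\alpha_{\nu(T)}$ if $d\ge3$. There is a constant $C$, depending only on $T$, such that any two full Steiner trees in $\Re^d$ with topology $T$, length at most 1, and $\delta\le1$ satisfy

$$D\le C\delta^\alpha.$$

For every $T$ and every $d\ge2$, this statement is false with any larger exponent.

**Proof.** The bound was proved in Section 3. If $\alpha=1$, translations show that it is sharp. Otherwise, rescale the trees of Proposition 4.1 and embed them in $\Re^d$. □

**Remark 4.1.** For $d\ge3$, the exponent is $1$ for three terminals and $2/3$ for four or five. Six terminals admit two shapes: the exponent is $2/3$ if the inner edges form a star, and $4/7$ if they form a path. With $N$ Steiner points, $\nu(T)\le\lfloor N/2\rfloor$, with equality when they form a path. Thus the exponent $1/2$ suggested by quadratic growth is never exact, but no larger number serves all topologies.

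The trees above are shortest for their own topology. For four terminals, they can be made shortest among all topologies.

**Proposition 4.2.** For four terminals in $\Re^3$, the exponent $2/3$ remains sharp when both trees are required to be globally shortest.

**Proof.** Take the two realizations in the proof of Proposition 4.1, before the final lengthening, with $\nu=1$ and $E_1=vw$. In both, keep $v$ and all directions fixed, give $vw$ the length $Bt$, and add $t$ to the edges with directions $e_1,e_2$. Here $B$ is a large constant. By the last assertion of Lemma 4.2, we still have $D\ge t$ and $\delta=O(t^{3/2})$ for fixed $B$.

Consider either tree and drop the primes. Let $c_1,c_2,c_3,c_4$ be the terminals reached in the directions $-p,e_1,e_2,q$. Since $p^T\mu=1/2$ and $p^Tq=1-O(t)$, the length of the tree is

$$p^T(c_4-c_1)+Bt/2+O(t), \tag{14}$$

where the implied constant does not depend on $B$.

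A shortest network is a possibly degenerate placement of one of the three full topologies (Ref. 5). We claim that every placement of the other two has length at least

$$p^T(c_4-c_1)+\mu^T(c_3-c_2). \tag{15}$$

If $c_1$ is paired with $c_4$, this holds because the paths $c_1c_4$ and $c_2c_3$ share no edge. Otherwise, let $\hat v$ be adjacent to $c_1,c_3$, and let $\hat w$ be adjacent to $c_2,c_4$. The length is at least

$$p^T(\hat v-c_1)+\mu^T(c_3-\hat v)+(p-\mu)^T(\hat w-\hat v)+\mu^T(\hat w-c_2)+p^T(c_4-\hat w),$$

which equals (15). Since $\mu^T(c_3-c_2)\ge(B-6)t$, the quantity (15) exceeds (14) when $B$ is large. □

## 5. General MSN Problem

We return to (1) and assume that $A$ has rank $n$. Let $\mathcal S(a)$ be the solution set, and let $\|a\|_1=\sum\|a_i\|$.

Consider the subspaces $\bigcap_{i\in I}\ker A_i^T$, including $\Re^n$ for $I=\varnothing$. Let $k(A)$ be the largest $k$ for which these subspaces contain a strictly decreasing chain $V_0\supset\dots\supset V_k$. In a location problem with $N$ facilities, their dimensions are multiples of $d$ and $n=Nd$, so $k(A)\le N$.

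For optimal pairs $(x,y)$ and $(x',y')$ for $a$ and $a'$, put

$$z_i=y_i'-y_i,\qquad\rho_i=\|r_i\|+\|r_i'\|,\qquad g_i=z_i^T(r_i'-r_i).$$

**Lemma 5.1.** For each $i$,

$$g_i\ge\tfrac12\rho_i\|z_i\|^2,\qquad g_i\ge\|r_i'\|-y_i^Tr_i',\qquad|r_i'-r_i|_{y_i}^2\le2\rho_ig_i.$$

**Proof.** Let $\gamma=y_i^Ty_i'$. By (2), $g_i=\rho_i(1-\gamma)$. Since $1-\gamma\ge\|z_i\|^2/2$ and $\|r_i'\|-y_i^Tr_i'=\|r_i'\|(1-\gamma)$, the first two inequalities follow. Since $|r_i|_{y_i}=0$, the left side of the third is $\|r_i'\|^2(1-\gamma^2)\le2\rho_i^2(1-\gamma)$. □

**Lemma 5.2.** Problem (1) has a unique solution for every $a$ if and only if there is $\beta>0$ such that

$$\sum_i|A_i^Th|_{y_i}^2\ge\beta\|h\|^2,\qquad y\in Y,\ h\in\Re^n. \tag{16}$$

**Proof.** As $Y$ is compact, (16) fails exactly when its left side vanishes for some $y\in Y$ and $h\ne0$. In that case, $A_i^Th=t_iy_i$, with $t_i=0$ unless $\|y_i\|=1$. Then $(0,y)$ and $(h,y)$ are both optimal pairs for $a_i=|t_i|y_i$.

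Conversely, let $(x,y)$ and $(x+h,y')$ be optimal pairs for the same $a$. Then $\sum g_i=-(Az)^Th=0$. By Lemma 5.1, the left side of (16) vanishes. □

**Theorem 5.1.** Let $A$ have rank $n$, and let $k=k(A)$. For every $a$ with $\|a\|_1\le1$, there is $C$ such that

$$\operatorname{dist}(x',\mathcal S(a))\le C\|a'-a\|_1^{\alpha_k}\qquad\text{whenever }\|a'\|_1\le1,\ x'\in\mathcal S(a').$$

If (1) has a unique solution for every $a$, then $C$ can be chosen independently of $a$.

**Proof.** Fix a dual solution $y$ for $a$. Let $x$ be the point of $\mathcal S(a)$ nearest to $x'$. Put $h=x'-x$, $D=\|h\|$, and $\delta=\|a'-a\|_1$, and assume that $D>0$. Comparison with the point $0$ gives $\sum\rho_i\le2$. Since $A$ has rank $n$, we also have $D\le C$.

Let $V\ne\{0\}$ be one of the subspaces above, let $w$ be the orthogonal projection of $h$ onto $V$, and let $I=\{i:V\not\subseteq\ker A_i^T\}$. Define

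$$\sigma=\delta+\|h-w\|,\qquad\tau=\min_{i\in I}\rho_i,\qquad Q=\sum_{i\in I}g_i.$$

Then

$$A_i^Tw=0\quad(i\notin I),\qquad\|r_i'-r_i+A_i^Tw\|\le C\sigma\quad(i\in I). \tag{17}$$

Since $Az=0$,

$$Q=\sum_{i\in I}z_i^T(r_i'-r_i+A_i^Tw)\le C\sigma\max_{i\in I}\|z_i\|.$$

We have $\|z_i\|\le2$, and Lemma 5.1 gives $\tau\|z_i\|^2\le2Q$ for $i\in I$. Hence

$$Q\le C\sigma,\qquad\tau Q\le C\sigma^2. \tag{18}$$

We claim that

$$D^2\le C(Q+\sigma^2). \tag{19}$$

If solutions are always unique, apply (16) to $w$ and use (17) and Lemma 5.1. This gives $\|w\|^2\le C(Q+\sigma^2)$, and hence (19), with $C$ depending only on $A$.

In general, we use polyhedrality, as in the treatment of group norms in Ref. 11. Let $K_i=\Re_+y_i$ if $\|y_i\|=1$, and $K_i=\{0\}$ otherwise. By duality,

$$\mathcal S(a)=\{\tilde x:\ a_i-A_i^T\tilde x\in K_i\text{ for all }i\}.$$

Hoffman's bound (Ref. 12) gives

$$\operatorname{dist}(\tilde x,\mathcal S(a))\le C\sum_i\operatorname{dist}(a_i-A_i^T\tilde x,K_i).$$

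Also, $\operatorname{dist}(\xi,K_i)^2\le C\|\xi\|(\|\xi\|-y_i^T\xi)$ for all $\xi$. Here one can take $C=2$ if $\|y_i\|=1$, and $C=1/(1-\|y_i\|)$ otherwise. By Lemma 5.1, $\operatorname{dist}(r_i',K_i)^2\le Cg_i$. Taking $\tilde x=x+w$ and using (17), we get

$$D\le\|h-w\|+\operatorname{dist}(x+w,\mathcal S(a))\le C(\sqrt Q+\sigma).$$

This proves (19).

Since $\sigma$ and $\tau$ are bounded, (18) and (19) imply

$$D^2\le C\sigma,\qquad\tau D^2\le C\sigma^2. \tag{20}$$

Choose $i\in I$ with $\rho_i=\tau$, and let $V^+=V\cap\ker A_i^T$. Define $w^+$ and $\sigma^+$ accordingly. There are finitely many pairs $(V,i)$, so

$$\|w-w^+\|\le C\|A_i^Tw\|\le C(\tau+\sigma).$$

Put $\theta=\sigma/D^2$ and $\theta^+=\sigma^+/D^2$. By (20), $\theta\ge c$ and $\theta^+\le C(\theta+\theta^2)\le C\theta^2$.

Start from $V=\Re^n$, where $\sigma=\delta$. After at most $k$ steps, we reach $V=\{0\}$, where $\sigma\ge D$. Therefore $1/D\le C(\delta/D^2)^{2^k}$, as required. □

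**Proposition 5.1.** For every $N\ge1$, there is a planar location problem with $N$ facilities that has a unique solution for all data, and in which moving one given point by a small $\delta$ moves the solution by at least $c\delta^{\alpha_N}$. Hence neither assertion of Theorem 5.1 holds in general with a larger exponent.

**Proof.** Let $u_0,\dots,u_N$ alternate between the two coordinate vectors, and put $u_{N+1}=0$. Let $\omega_j=2+3^{-j}$. Since $\|2u_j-u_{j+1}\|\in\{2,\sqrt5\}$, there are unit vectors $b_j,b_j'$ with

$$2b_j+\omega_jb_j'=2u_j-u_{j+1},\qquad 1\le j\le N. \tag{21}$$

With the given point $x_0=\delta u_0$, minimize over $x_1,\dots,x_N$ the function

$$\sum_{j=1}^N\big(\|x_j\|+\|x_j-x_{j-1}\|+2\|b_j-x_j\|+\omega_j\|b_j'-x_j\|\big). \tag{22}$$

*Uniqueness.* Suppose that the left side of (16) vanishes for some $y\in Y$ and $h\ne0$. Put $h_0=0$. Let $j$ be the last index with $h_j\ne0$, and let $\{l,\dots,j\}$ be the maximal block on which $h$ equals $h_j$.

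Every edge leaving the block has $A_i^Th\ne0$, so its $y_i$ is a unit vector parallel to $A_i^Th$. Except possibly on the edge from $l-1$ to $l$, this vector is parallel to $h_j$. Summing the equations $Ay=0$ over the block shows that the remaining vector is parallel to $h_j$ too, and that a signed sum of the weights of these edges vanishes. But such a sum is an integer plus $\sum_{i=l}^j\pm3^{-i}$, which is not zero. So Lemma 5.2 gives uniqueness.

*Displacement.* Let $\psi_u(\xi)=\|\xi\|-u^T\xi\ge0$. By (21), the function (22) differs by a constant from

$$\Phi(x)=\sum_{j=1}^N\big(\psi_{u_j}(x_j)+\psi_{u_j}(x_j-x_{j-1})+2\psi_{b_j}(b_j-x_j)+\omega_j\psi_{b_j'}(b_j'-x_j)\big).$$

For $\delta=0$, the solution is $x=0$. Now let $\delta=t^{2-2^{-N}}$, with $t$ small.

Test the point $x_j=\sigma_ju_j$, where $\sigma_j=t^{2-2^{j-N}}\le t$. The first term of each summand vanishes. The second is at most $\sigma_{j-1}^2/(2\sigma_j)=t^2/2$. For the last two, use $\psi_b(b-\xi)\le\|\xi\|^2/2$. Hence

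$$\min\Phi\le\varepsilon:=3Nt^2.$$

At the minimizer, every $\psi$ is therefore at most $\varepsilon$. If $\psi_u(\xi)\le\varepsilon$, then $u^T\xi\ge\|\xi\|-\varepsilon$ and $|\xi|_u^2\le2\varepsilon\|\xi\|$. Since $u_{j-1}\perp u_j$,

$$\|x_{j-1}\|-\varepsilon\le u_{j-1}^Tx_{j-1}\le|x_j|_{u_j}+|x_j-x_{j-1}|_{u_j}\le\big(8\varepsilon(\|x_j\|+\|x_{j-1}\|)\big)^{1/2}.$$

With $\theta_j=\|x_j\|/\varepsilon$, this gives $\theta_j\ge\theta_{j-1}^2/16\ge20$ whenever $\theta_{j-1}\ge20$. For small $t$, we have $\theta_0=t^{-2^{-N}}/(3N)\ge20$. Thus

$$\theta_N\ge16(\theta_0/16)^{2^N}=c/t,$$

and $\|x_N\|\ge ct=c\delta^{\alpha_N}$. A rescaling brings the data into the range of Theorem 5.1. □

## 6. Conclusions

Every full Steiner tree is a regular solution of its MSN problem. For a fixed topology, the resulting Lipschitz dependence on the terminals is uniform in the plane. In space, it is not uniform once there are four terminals, and the exact Hölder exponent is determined by a matching number of the topology. The same sequence of exponents governs the worst case of multifacility location.

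Two questions remain. When $\nu(T)\ge2$, we do not know whether $\alpha_{\nu(T)}$ is still sharp among globally shortest trees. For a particular matrix $A$, Theorem 5.1 gives only a lower bound on the best exponent, and an exact formula like that of Theorem 4.1 would be of interest.
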